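# MINIMAX RATES IN TOTAL VARIATION UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The common distribution of a strongly mixing sequence is to be estimated in total variation, within a family of given size or given Kolmogorov entropy. Suppose that the mixing coefficients at lag $g$ are $O(g^{-a})$, $a>0$. For the least favorable family of $N$ measures, the number $n$ of observations needed for a small error $\varepsilon$ is shown to satisfy
$$\log_2^2n\sim\sigma^2\log_2^2(1/\varepsilon)+(2/a)\log_2N,\qquad \sigma=\max(2,\,1+1/a),$$
as $N/\varepsilon\to\infty$. For coefficients $O(\exp(-g^\kappa))$, $0<\kappa<1$, this number has the exact order $\varepsilon^{-2}\log N+(\log N)^{1/\kappa}$. The lower bounds apply to all estimates and come from stationary sequences. Worst-case rates under entropy bounds are deduced. A counterexample under the second mixing condition shows that the usual minimum distance estimate can miss the optimal rate by a power of $n$.

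## 1. Introduction and Summary.

Let $X_1,X_2,\ldots$ be random variables (r.v.'s) with a common distribution $P$ in a known family $\mathcal P$. Set $\|P-Q\|=2\sup_A|P(A)-Q(A)|$, and let $N(\delta)$ be the least number of closed balls of radius $\delta$ covering $\mathcal P$. For independent observations, the minimum distance estimate of Yatracos (1985) converges at the rate $\delta_n$ given by $n\delta_n^2\asymp\log N(\delta_n)$.

Roussas (1996) gives a Hoeffding-type inequality for strongly mixing sequences with summable coefficients, and announces applications under both strong mixing and negative association. His Theorem 5.1 formulates the entropy rate only for the latter. We determine how much of this rate can be retained under the former.

Call a sequence *admissible* if it is identically distributed and its strong mixing coefficients satisfy whichever of the following conditions is under discussion, with $M>0$ fixed:
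$$\text{(P)}\quad\alpha(g)\le Mg^{-a}\ \ (a>0);\qquad\qquad\text{(S)}\quad\alpha(g)\le M\exp(-g^\kappa)\ \ (0<\kappa<1).$$
Let $n^*(\varepsilon,N)$ be the least $n\ge1$ with the following property. For every family of at most $N$ measures there is an estimate $\hat P_n$, based on $X_1,\dots,X_n$, such that $\Pr(\|\hat P_n-P\|>\varepsilon)\le1/4$ for all admissible sequences with $P$ in the family. Under independence, this number is of order $\varepsilon^{-2}\log N$.

Put $\sigma=\max(2,1+1/a)$. For $N\ge2$ and $\varepsilon$ below a constant, we prove that
$$\log_2^2n^*\sim\sigma^2\log_2^2(1/\varepsilon)+\frac2a\log_2N\quad\text{under (P), as }N/\varepsilon\to\infty,\tag{1.1}$$
$$n^*\asymp\varepsilon^{-2}\log N+(\log N)^{1/\kappa}\quad\text{under (S).}\tag{1.2}$$
Thus, if (P) holds and $\log_2N=t\log_2^2n$ with $0<t<a/2$, the smallest error that can be guaranteed is
$$n^{-\sqrt{1-2t/a}\,/\sigma+o(1)}.$$
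For entropy $\delta^{-\gamma}$, the independent rate $n^{-1/(2+\gamma)}$ becomes $(\log n)^{-2/\gamma}$ under (P), however large $a$ is. Under (S), it survives exactly when $\kappa\ge\gamma/(2+\gamma)$. These statements concern the least favorable family; a particular family may be easier.

Minimum distance estimates under $\varphi$-mixing were treated by Roussas and Yatracos (1997). Under $\beta$-mixing, whole blocks can be coupled with independent ones, and large classes can be handled; see Deb and Mukherjee (2024). Strong mixing affords no such coupling, and the customary route is a union bound.

Under (P), the Fuk–Nagaev inequality (Rio (2017), Chapter 6) then allows $N$ to grow only as a power of $n$. Polynomial strong mixing is also the setting of the recent median-of-means deviation bounds of Lovas and Tukora (2026). Under (S), the inequality of Merlevède, Peligrad and Rio (2011) leads to a term of order at least $\varepsilon^{-1}(\log N)^{1/\kappa}$ in place of the last term of (1.2). We know of no earlier minimax lower bound for this problem which reflects the interplay of $N$ and the mixing rate.

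Section 2 contains an inequality for many sums at once, which replaces the union bound. The estimate and its upper bounds are in Section 3, and the lower bounds are in Section 4. Section 5 gives (1.1), (1.2), the entropy rates and the counterexample.

From now on, $\log$ is to base 2, $\ln$ is the natural logarithm, and $L=\log n$. Constants may depend on the mixing condition and on other fixed parameters, but never on $n$, $N$ or $\varepsilon$.

## 2. Inequalities for Mixing Random Variables.

**Definition 2.1.** For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let
$$\alpha(\mathcal A,\mathcal B)=\sup\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|;\ A\in\mathcal A,\ B\in\mathcal B\},$$
and let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between an $\mathcal A$-measurable and a $\mathcal B$-measurable r.v. For a sequence $(X_t)$, the coefficients $\alpha(g)$ and $\rho(g)$ are the suprema over $t$ of these quantities for the $\sigma$-fields generated by $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+g}$.

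Clearly $\alpha\le\rho$. If $U$ and $V$ take values in $[0,1]$ and are measurable with respect to $\mathcal A$ and $\mathcal B$, integration over their level sets gives
$$|\mathrm{Cov}(U,V)|\le\alpha(\mathcal A,\mathcal B).\tag{2.1}$$

Two lemmas are needed. The first is a variant of the blocking inequalities in Rio (2017), Chapter 6.

**Lemma 2.1.** *Let $Y_1,\dots,Y_\ell$ take values in $[0,1]$, and set $S=\sum_t(Y_t-EY_t)$. For $x>0$ and every integer $q\ge1$,*
$$\Pr(|S|>4x)\le\min\Big\{4e^{-2x^2/(q\ell)},\ \frac{\ell}{x^2}\Big(1+2\sum_{1\le g<q}\alpha(g)\Big)\Big\}+\frac{2\ell\alpha(q)}x.$$

**Proof.** Cut the indices into blocks of length $q$, the last possibly shorter. Let $U_1,U_2,\ldots$ be the centered sums over the odd blocks, and let $U_i^*$ be mutually independent copies of them, independent of the $Y_t$. Put $\chi(y)=\min\{1,(y-x)_+/x\}$ and $R_i=\sum_{j<i}U_j+\sum_{j>i}U_j^*$. Then
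$$E\chi(R_i+U_i)-E\chi(R_i+U_i^*)=\int\mathrm{Cov}\big(\chi'(R_i+u),1_{\{U_i>u\}}\big)\,du.$$
The integrand vanishes outside an interval whose length is that of the block, and is at most $\alpha(q)/x$ by (2.1). Summing over $i$ gives
$$\Pr\Big(\sum U_i>2x\Big)\le\Pr\Big(\sum U_i^*>x\Big)+\ell'\alpha(q)/x,$$
where $\ell'$ is the total length of the odd blocks. The same holds for the even blocks and for the opposite sign. To the independent sums, apply either Theorem 2 of Hoeffding (1963), or Chebyshev's inequality together with (2.1). ∎

**Lemma 2.2.** *Let $p>0$, and let $U,V$ be random vectors in $[0,\infty)^N$, measurable with respect to $\mathcal A,\mathcal B$. Suppose that $\sum_jU_j^p\le B$ and $\sum_jV_j^p\le B$, and that $\Pr(U_j>0)\le\pi$ and $\Pr(V_j>0)\le\pi$ for all $j$. If $r\in(0,1]$ and $\pi+8\alpha(\mathcal A,\mathcal B)\le r$, then*
$$E\sum_j(U_j+V_j)^p\le3(1+r^{2/p})^pB.$$

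**Proof.** Write $\alpha=\alpha(\mathcal A,\mathcal B)$. Grothendieck's inequality states that $|\sum c_{uv}\langle x_u,y_v\rangle|$, for vectors in a Euclidean unit ball, is at most twice the maximum of $|\sum c_{uv}s_ut_v|$ over signs $s_u,t_v$. Take $c_{uv}=\mathrm{Cov}(1_{A_u},1_{B_v})$ for finite partitions in $\mathcal A$ and $\mathcal B$. The maximum is then at most $4\alpha$ by (2.1). Approximation by simple vectors yields
$$\sum_j\mathrm{Cov}(U_j^{p/2},V_j^{p/2})\le8\alpha B.$$
(A Hilbert space covariance inequality of this kind is in Dehling and Philipp (1982).) Since $EU_j^{p/2}\le(\pi EU_j^p)^{1/2}$, and likewise for $V_j$, it follows that $E\sum_j(U_jV_j)^{p/2}\le rB$.

Now put $t=r^{2/p}$. For $x\ge y\ge0$,
$$(x+y)^p\le(1+t)^p\big[x^p+y^p+r^{-1}(xy)^{p/2}\big].$$
This is clear if $y\le tx$. Otherwise it follows from $x+y\le(t^{1/2}+t^{-1/2})\sqrt{xy}$. Sum over $j$ and take expectations. ∎

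In the next proof, the removal of gaps follows the Cantor-set scheme of Merlevède, Peligrad and Rio (2011). Recursion over dyadic scales is familiar from moment inequalities under $\rho$-mixing, as in Shao (1995).

**Theorem 2.1.** *Let $0<b<a$ and $\eta>0$. There are positive constants $K,c,n_0$ with the following property. Let $n\ge n_0$ and $m\ge n^\eta$ be integers, let $k=\lfloor n/(2m)\rfloor$, and suppose that*
$$\log N\le\frac b2\big[L^2-\log^2(KLm)\big].\tag{2.2}$$
*If $Z_1,\dots,Z_k$ are random vectors in $[0,1]^N$ with $\alpha(g)\le M(mg)^{-a}$ for all $g\ge1$, then*
$$\Pr\Big(\max_j\Big|\sum_{i=1}^k\big(Z_i(j)-EZ_i(j)\big)\Big|>\frac k5\Big)\le n^{-c}.$$

**Proof.** Set
$$\theta=\tfrac1{20},\quad\tau=\tfrac{a-b}4,\quad v=\tfrac{\theta}{2L},\quad k_0=\lceil24a\theta^{-2}L\rceil,\quad h=\lfloor\log(k/k_0)\rfloor.$$
By (2.2), $KLm\le n$. Hence, for large $K$ and $n$, we have $km\ge n/4$, $h\ge1$, and
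$$\eta L\le L-h\le1+\log(4mk_0).\tag{2.3}$$

*The tree.* The root is the interval $\{1,\dots,k\}$, of length $\ell_0=k$. For $1\le d\le h$, the two children of an interval of depth $d-1$ consist of its first and its last $\ell_d=\lfloor(1-v)\ell_{d-1}/2\rfloor$ indices. The indices between them form its gap. The total length of all gaps is at most $hvk+2^{h+1}\le\theta k$. Therefore $\ell_d\ge k2^{-d-1}\ge k_0/2$ and $m\ell_d\ge2^{L-d-3}$.

For an interval $I$ of depth $d$, put
$$D_I(j)=\Big(\Big|\sum_{i\in I}\big(Z_i(j)-EZ_i(j)\big)\Big|-\theta\ell_d\Big)_+.$$
Lemma 2.1, with $x=\theta\ell_d/4$ and $q=\lceil\ell_d/k_0\rceil\le3\ell_d/k_0$, gives
$$\Pr(D_I(j)>0)\le\pi_d:=4n^{-a}+8\theta^{-1}M(m\ell_d/k_0)^{-a}.$$
The mixing coefficient between siblings of depth $d$ is at most $\alpha_d:=M(mv\ell_d)^{-a}$. By (2.3), for large $n$,
$$\pi_d+8\alpha_d\le CL^a2^{-a(L-d)}\le r_d:=2^{-(a-\tau)(L-d)}.$$

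*Truncation.* Set $p=a^2L/\tau$, $\omega=n^{-\tau\eta}$, and
$$B_h=N\ell_h^p,\qquad B_{d-1}=3\omega^{-1}(1+r_d^{2/p})^pB_d.$$
At depth $h$, let $T_I=D_I$. Call an interval $I$ of depth $d-1$, with children $I',I''$, *bad* if $\sum_j(T_{I'}(j)+T_{I''}(j))^p>B_{d-1}$. If $I$ is bad, let $T_I=0$. Otherwise let $T_I=\min(D_I,\,T_{I'}+T_{I''})$, coordinatewise.

Then $T_I$ depends only on the $Z_i$ with $i\in I$. Moreover, $0\le T_I\le D_I$, and $\sum_jT_I(j)^p\le B_d$ at depth $d$. By Lemma 2.2 and Markov's inequality, each interval is bad with probability at most $\omega$.

Since $D_I\le|I|$ and $D_I\le D_{I'}+D_{I''}+|\text{gap}|$, we have
$$D_I-T_I\le(D_{I'}-T_{I'})+(D_{I''}-T_{I''})+|\text{gap}|+|I|1_{\{I\text{ bad}\}}.$$
Let $\Xi$ be the sum of the lengths of the bad intervals, so that $E\Xi\le h\omega k$. Iterating from the root, we obtain
$$\max_j\Big|\sum_{i=1}^k\big(Z_i(j)-EZ_i(j)\big)\Big|\le2\theta k+B_0^{1/p}+\Xi.\tag{2.4}$$

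*The size of $B_0$.* From $\cosh x\le e^{x^2/2}$,
$$3\omega^{-1}\Big(\frac{1+r_d^{2/p}}2\Big)^p\le3\omega^{-1}r_d\exp\Big(\frac{\ln^2r_d}{2p}\Big)\le2^{-b(L-d)},$$
because each of $3$, $\omega^{-1}$ and the exponential is at most $2^{\tau(L-d)}$. By (2.3),
$$\sum_{d=1}^h(L-d)\ge\int_{L-h-1}^{L-1}t\,dt\ge\tfrac12\big[L^2-2L-\log^2(4mk_0)\big].$$
Together with (2.2) and $2^h\ell_h\le k$, this gives
$$\log(B_0/k^p)\le bL\Big[1-\eta\log\frac{KL}{4k_0}\Big]\le p\log\theta$$
for a large constant $K$. Thus $B_0^{1/p}\le\theta k$. By (2.4), the probability in the theorem is at most $\Pr(\Xi>\theta k)\le20Ln^{-\tau\eta}$. ∎

## 3. An Estimate and Its Upper Bounds.

Let $0<\varepsilon\le1$. Apply Lemma 2.1 to indicators, with $x=\varepsilon\ell/4$ and with the least $q$ for which the mixing condition ensures $\alpha(q)\le\varepsilon/64$. It shows that the relative frequency of a set $A$ in a block of length at least $m_\varepsilon$ is within $\varepsilon$ of $P(A)$ with probability at least $3/4$. Here $m_\varepsilon$ is an integer with
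$$m_\varepsilon\asymp\begin{cases}\varepsilon^{-2}&\text{under (S), or under (P) with }a>1,\\ \varepsilon^{-2}\log(2/\varepsilon)&\text{under (P) with }a=1,\\ \varepsilon^{-1-1/a}&\text{under (P) with }a<1.\end{cases}\tag{3.1}$$

Consider at most $N$ candidates $P_1,P_2,\ldots$, with densities $p_i$ relative to a common measure. For $i<j$, put $A_{ij}=A_{ji}=\{p_i>p_j\}$. Given $k$ blocks of observations, let $\hat\mu(A)$ be a median of the $k$ relative frequencies of $A$.

Say that $j$ *beats* $i$ if $P_j(A_{ij})$ is at least as close to $\hat\mu(A_{ij})$ as $P_i(A_{ij})$ is. Let $\Delta_i$ be the largest $\|P_i-P_j\|$ over those $j$ which beat $i$, or $0$ if there are none. The estimate $\hat P_n$ is a candidate with the smallest $\Delta_i$. This selection rule is that of Birgé (2006).

**Theorem 3.1.** *Let $N\ge2$, let the observations be admissible, and suppose that some candidate is within $\delta\ge0$ of $P$. The blocks can be chosen, independently of $P$, so that $\Pr(\|\hat P_n-P\|>3\delta+4\varepsilon)$ is:*

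*(i) at most $n^{-c}$ under (P), if $n\ge n_0$ and (2.2) holds for some integer $m\ge\max(m_\varepsilon,n^\eta)$, the constants being as in Theorem 2.1;*

*(ii) at most $N^{-2}$ under (S), if $n\ge K[\varepsilon^{-2}\ln N+(\ln N)^{1/\kappa}]$ for a suitable constant $K$.*

**Proof.** Fix $i$ with $\|P_i-P\|\le\delta$. Let $Z_l(j)$ indicate that the relative frequency of $A_{ij}$ in block $l$ differs from $P(A_{ij})$ by more than $\varepsilon$. All blocks will have length at least $m_\varepsilon$, so $EZ_l(j)\le1/4$.

Suppose that $\sum_lZ_l(j)<k/2$ for every $j\ne i$. If $j$ beats $i$, then
$$\|P_i-P_j\|=2|P_i(A_{ij})-P_j(A_{ij})|\le4|\hat\mu(A_{ij})-P_i(A_{ij})|\le4\varepsilon+2\delta.$$
Hence $\Delta_i\le4\varepsilon+2\delta$. Of any two indices, one beats the other, so $\|\hat P_n-P_i\|\le\Delta_i$ and $\|\hat P_n-P\|\le3\delta+4\varepsilon$. It remains to bound the probability that the supposition fails.

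For (i), use $k=\lfloor n/(2m)\rfloor$ alternate blocks of length $m$. The vectors $Z_l$ satisfy the hypothesis of Theorem 2.1, and $1/4+1/5<1/2$.

For (ii), take $k=2^h\in[30\ln N,60\ln N)$. A group of order $0$ is a block of length $m_\varepsilon$. A group of order $d+1$ consists of two groups of order $d$ separated by $g_d=\lceil C2^{d/\kappa}\rceil$ indices, where $C$ is so large that $9^{2^d}\alpha(g_d)\le1/30$ for all $d$. Since $\kappa<1$, a group of order $h$ has length at most $km_\varepsilon+C'k^{1/\kappa}\le n$.

Let $G_d$ be the maximum of $E\,3^{\sum Z_l(j)}$ over $j$ and over groups of order $d$, the sum running over the blocks of the group. Then $G_0\le3/2$, and (2.1) gives $G_{d+1}\le G_d^2+\frac1{30}\le\frac{31}{30}G_d^2$. Thus $G_h\le1.55^k$, and the probability of failure is at most $N(1.55/\sqrt3)^k\le N^{-2}$. ∎

## 4. Lower Bounds.

The examples consist of many independent noisy sequences, one of which is shifted by $\varepsilon$. Each sequence is also shifted by $\varepsilon$ on rare random intervals, and a long interval imitates the permanent shift. The noise conceals short stretches of these intervals, and this produces the dependence on $\varepsilon$ in the bounds.

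Let $m\ge1$. Let $\lambda(z)$ vanish for $z<m$ and be positive for integers $z\ge m$, with $\sum z\lambda(z)<\infty$. Let $\Pi$ be a Poisson process on the finite intervals $I\subset\mathbb Z$, with intensity $\lambda(|I|)$ at $I$, and let $C_t$ count its intervals containing $t$. With independent standard normal r.v.'s $W_t$, independent of $\Pi$, define the stationary sequence
$$\xi_t=W_t+\varepsilon C_t.$$
Put $u(x)=\sum_{z\ge x}\lambda(z)$.

**Lemma 4.1.** *The sequence $(\xi_t)$ satisfies*
$$\rho(g)\le\Big[\sum_{x,y\ge m}\frac{\lambda(x+y+g-1)^2}{u(x)u(y)}\Big]^{1/2}+(m-1)\Big[2\big(e^{\varepsilon^2m}u(g)\big)^{1/2}+e^{\varepsilon^2m}u(g)\Big].\tag{4.1}$$
*If $m=1$, so does $(C_t)$.*

**Proof.** Let $F$ and $F'$ be bounded functions of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge g}$, with mean 0 and variance 1. Integrating out the noise gives functions $f(\Pi)$ and $f'(\Pi)$ with the same covariance, since $F$ and $F'$ are independent given $\Pi$.

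Write $D_If(\Pi)=f(\Pi+\delta_I)-f(\Pi)$ and $T_kf(I_1,\dots,I_k)=E\,D_{I_1}\cdots D_{I_k}f$. The Fock space isometry (Last and Penrose (2011), Theorem 1.1) states that, for square integrable $f$ and $f'$,
$$\mathrm{Cov}(f,f')=\sum_{k\ge1}\frac1{k!}\langle T_kf,T_kf'\rangle,$$
the inner products being taken with respect to powers of the intensity measure. Put $f_I^2=\sum_{k\ge1}\|T_kf(I,\cdot)\|^2/k!$, and define $f'_I$ likewise. Then
$$|\mathrm{Cov}(f,f')|\le\sum_I\lambda(|I|)f_If'_I,\qquad\sum_I\lambda(|I|)f_I^2\le1,\qquad f_I^2\le E(D_If)^2.\tag{4.2}$$
The last inequality follows by applying the isometry to $D_If$, since $1/k!\le1/(k-1)!$.

The number $f_I$ depends only on $I\cap(-\infty,0]$, and vanishes if this set is empty. The corresponding statement holds for $f'_I$. So only the intervals $I=[1-x,\,g+y-1]$, with $x,y\ge1$, contribute to the covariance. Their length is $z=x+y+g-1$, and we may write $f_I=f_x$ and $f'_I=f'_y$.

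By (4.2), $\sum_xu(x)f_x^2\le1$. Adding $I$ shifts $x$ of the normal r.v.'s in $F$ by $\varepsilon$, and the likelihood ratio of this shift has variance $e^{\varepsilon^2x}-1$. By the Cauchy–Schwarz inequality and (4.2), $f_x^2\le e^{\varepsilon^2x}$. The same bounds hold for $f'_y$.

By the Cauchy–Schwarz inequality, the terms with $x,y\ge m$ contribute at most the first term of (4.1). For fixed $x<m$, since $\lambda(z)\le u(y)$,
$$\sum_{y\ge m}\lambda(z)f'_y\le\Big(\sum_{y\ge m}\frac{\lambda(z)^2}{u(y)}\Big)^{1/2}\le u(g)^{1/2}.$$
This and its mirror image give the second term. The terms with $x,y<m$ give the third. If $m=1$, the noise has not been used. ∎

**Lemma 4.2.** *Let $M'>0$.*

*(i) Let $b>a$ and $\phi(z)=2^{-(b/2)\log^2z}$. For $z\ge m$, put*
$$\lambda(z)=e^{-\varepsilon^2m}m^{-2a-5}\phi(z)/\phi(m).\tag{4.3}$$
*If $m\ge m_0(a,b,M')$, then $\rho(g)\le M'g^{-a}$ for all $g$, and $\sum z\lambda(z)\le1/(4m)$.*

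*(ii) Let $m=1$ and $\lambda(z)=\lambda_0\exp(-D_0z^\kappa)$, with $0<\lambda_0\le1$. For a large constant $D_0=D_0(\kappa,M')$, we have $\rho(g)\le M'\exp(-g^\kappa)$ for all $g$, and $\sum z\lambda(z)\le\lambda_0/4$.*

**Proof.** (i) On $[x,\,x+x/\log x]$, the function $\log^2$ increases by at most 8. Hence $u(x)\ge2^{-4b}\lambda(x)x/\log x$ for $x\ge m$. As $\log^2$ is concave on $[3,\infty)$, for $x,y\ge m$ and $z=x+y+g-1$ we have
$$\frac{\phi(z)^2}{\phi(x)\phi(y)}\le\frac{\phi(z)^2}{\phi(z/2)^2}=2^bz^{-2b}\le2^bg^{-2a}(xy)^{-(b-a)}.$$
So the first term of (4.1) is at most $Cg^{-a}\sum_{x\ge m}x^{-1-(b-a)}\log x$, and this sum tends to 0 as $m\to\infty$.

Next, $\phi(z)/\phi(m)\le(z/m)^{-b\log m}\le(z/m)^{-2a-3}$ for $z\ge m$ and $m$ large. Therefore
$$\sum_zz^{2a+1}\lambda(z)\le2e^{-\varepsilon^2m}m^{-3}.$$
This bounds $\sum z\lambda(z)$, and gives $e^{\varepsilon^2m}u(g)\le2m^{-3}g^{-2a}$. The remaining terms of (4.1) are thus $O(m^{-1/2}g^{-a})$.

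(ii) Use $u\ge\lambda$ and $x^\kappa+y^\kappa\le2(z/2)^\kappa$ to get
$$\rho(g)^2\le\sum_{z>g}z\exp\big[-2D_0(1-2^{-\kappa})z^\kappa\big].$$
Both assertions follow on taking $D_0$ large. ∎

Let $P_0$ be the uniform distribution on $[0,1]^{\mathbb N}$. This space is Borel isomorphic to the line, so the observations below may be regarded as real-valued.

**Definition 4.1.** A triple $(n,\varepsilon,N)$ is *hard* if there are $N$ stationary admissible sequences, with marginals $P_1,\dots,P_N\ll P_0$, such that
$$\|P_j-P_0\|\le\varepsilon,\qquad\|P_i-P_j\|\ge\varepsilon/2\quad(1\le i\ne j\le N),\tag{4.4}$$
and every rule for identifying $j$ from $n$ observations has average probability of success less than $3/4$.

An estimate with error at most $\varepsilon/5$ identifies $j$. Hence hardness implies $n^*(\varepsilon/5,N)>n$.

**Theorem 4.1.** *Let $N\ge2$ and $0<\varepsilon\le1$; under (P), fix $b>a$. There are positive constants $K,c,n_0,\varepsilon_0$ such that $(n,\varepsilon,N)$ is hard in each of the following cases:*

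*(i) under either condition, if $n\le(\ln N)/(10\varepsilon^2)$;*

*(ii) under (S), if $\ln N\ge Kn^\kappa$;*

*(iii) under (P), if $n\ge n_0$ and $\log N\ge\frac b2[L^2-\log^2(L/\varepsilon^2)]_++KL$;*

*(iv) under (P), if $\varepsilon\le\varepsilon_0$ and either $n\le c\varepsilon^{-\sigma}$ or $\log N\ge\frac b2[L^2-\sigma^2\log^2(1/\varepsilon)]_++KL$.*

**Proof.** *The family.* Take countably many independent copies of $(\xi_t)$, with $\lambda$ either zero or as in Lemma 4.2. Under hypothesis $j$, add $\varepsilon$ to the $j$th copy at all times. Then apply to every coordinate the distribution function of $\xi_0$, which is continuous and strictly increasing.

By the Csáki–Fischer theorem (Bradley (2005), Theorem 5.1), the coefficient $\rho(g)$ of a collection of independent sequences is the supremum of their individual coefficients. So the resulting sequences are admissible if $M'\le M$. Their marginals are absolutely continuous with respect to $P_0$, and they satisfy (4.4). Indeed, convolution does not increase total variation, and $\Pr(C_0=0)\ge e^{-1/4}$, so that
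$$\|P_j-P_0\|\le2\Pr(|W_0|<\varepsilon/2)\le\varepsilon,$$
$$\|P_i-P_j\|\ge2\Pr(|\xi_0|<\varepsilon/2)\ge2e^{-1/4}\Pr(|W_0|<\varepsilon/2)\ge\varepsilon/2.$$

Suppose that the data, possibly augmented, have likelihood ratio $R_j$ under hypothesis $j$ relative to the unshifted model. The average probability of success is then at most
$$N^{-1}E\max_{j\le N}R_j\le(ER_1^2/N)^{1/2}.\tag{4.5}$$
For $\lambda=0$ we have $ER_1^2=e^{n\varepsilon^2}$. In case (i), which is the classical independent bound, (4.5) is at most $N^{-0.45}<3/4$.

*Cases (ii) and (iii).* On $[1,n]$, the permanent shift has the same effect as one additional interval containing $[1,n]$. Reveal, for each copy, the number of such intervals, counting this additional one. In the unshifted model this number is Poisson with some mean $w$, and is independent of the other intervals and of the noise. For the $j$th copy under hypothesis $j$, it is one plus such a Poisson r.v. So $R_j$ is this number divided by $w$, and $ER_1^2=1+1/w$. Since $w\ge\lambda(n)$, (4.5) shows that
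$$\text{the probability of success is at most }1/2\text{ whenever }N\lambda(n)\ge8.\tag{4.6}$$

Case (ii) now follows from Lemma 4.2(ii) with $\lambda_0=1$. For (iii), use (4.3) with $m=\min(n,\lfloor L/\varepsilon^2\rfloor)$. Then $m\ge m_0$ for large $n$, and $\varepsilon^2m\le L$. Hence
$$\log(1/\lambda(n))\le\tfrac b2[L^2-\log^2(L/\varepsilon^2)]_++O(L),$$
and (4.6) applies.

*Case (iv).* For $a\ge1$ this follows from (i) and (iii), so let $a<1$. We shall display informative observations only rarely, and hold each of them for a long time.

Put $m=\lfloor c_1\varepsilon^{-\sigma}\rfloor$, where $2c_1^a=M/2$. For small $\varepsilon$, we have $m\ge m_0$ and $\varepsilon m\ge1$. Use the copies above with (4.3) and $M'=M/4$, but with $m^{-1/2}$ in place of $\varepsilon$. In each copy, form the sums $m^{-1/2}\sum_{t=2im+1}^{(2i+1)m}\xi_t$, $i\in\mathbb Z$, and transform them by their unshifted distribution function.

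This gives a stationary sequence $(\zeta_i)$ in $[0,1]^{\mathbb N}$ with $\rho_\zeta(i)\le M'(mi)^{-a}$. The shift of the sums is 1, and a block meets no interval with probability at least $e^{-1/4}$. So the marginals $P_j'$ of $\zeta$ satisfy (4.4) with 1 in place of $\varepsilon$.

Independently, give the times $t\in\mathbb Z$ independent labels *new*, *off* and *keep*, with probabilities
$$\frac1m,\qquad\frac{1-\varepsilon}{\varepsilon m},\qquad1-\frac1{\varepsilon m}.$$
Let $J_t=1$ if the last label other than *keep* up to time $t$ is *new*, and $J_t=0$ otherwise. Let $\nu_0=0$, and let $\nu_t-\nu_{t-1}$ be the indicator of the label *new* at $t$. If $J_t=1$, set $X_t=\zeta_{\nu_t}$. If $J_t=0$, draw $X_t$ afresh from $P_0$. This sequence is stationary, and its marginals $(1-\varepsilon)P_0+\varepsilon P'_j$ satisfy (4.4).

To check (P), take events $A$ and $B$ determined by $(X_t)_{t\le0}$ and $(X_t)_{t\ge g}$, and condition on the labels. The conditional probability of $A$ depends only on the labels up to time 0. By stationarity of $\zeta$, that of $B$ depends only on $J_g$ and the later labels. The covariance of these two conditional probabilities is therefore, in absolute value, at most $\mathrm{Cov}(J_0,J_g)\le\varepsilon e^{-g/(\varepsilon m)}$.

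The events $A$ and $B$ can involve a common $\zeta_i$ only if $J_0=1$ and all labels in $[1,g]$ are *keep*. This also has probability at most $\varepsilon e^{-g/(\varepsilon m)}$. Otherwise the indices involved are at distance at least $\max(1,\nu_g)\ge(1+\nu_g)/2$. As $\nu_g$ is binomial, $E(1+\nu_g)^{-1}\le m/g$. Jensen's inequality and $e^{-x}\le x^{-a}$ now give
$$\alpha(g)\le2\varepsilon e^{-g/(\varepsilon m)}+2^aM'g^{-a}\le(2c_1^a+2M')g^{-a}=Mg^{-a}.$$

It remains to bound the probability of success. Take $\varepsilon_0\le1/10$. If $n\le m/10$, then $J_1=\dots=J_n=0$ with probability at least $1-\varepsilon-n/m\ge4/5$. The probability of success is then at most $1/5+1/N<3/4$.

If $n>m/10$, then $\nu_n\le5n/m$ with probability at least $4/5$. On this event, the data involve the copies of $\xi_t$ only for $1\le t\le20n$. By (4.6), the probability of success is at most $1/5+1/2$, provided $N\lambda(20n)\ge8$. Finally, $\log m=\sigma\log(1/\varepsilon)+O(1)$ and $\log m\le L+4$, so
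$$\log(1/\lambda(20n))\le\tfrac b2[L^2-\sigma^2\log^2(1/\varepsilon)]+O(L).$$
This proves (iv). ∎

## 5. Some Applications.

We first combine the bounds for finite families.

**Theorem 5.1.** *There is a constant $\varepsilon_1>0$ such that the following hold for $N\ge2$ and $0<\varepsilon\le\varepsilon_1$.*

*(i) Under (P), relation (1.1) holds.*

*(ii) Under (S), relation (1.2) holds.*

*(iii) Under (P) with $a>1$, consider any sequence of pairs with $\varepsilon\to0$ and $N\ge1/\varepsilon$. Then $n^*=O(\varepsilon^{-2}\log N)$ if and only if $\log N=O(\log(1/\varepsilon))$.*

**Proof.** Throughout, Theorem 3.1 is used with $\delta=0$ and $\varepsilon/4$, and Theorem 4.1 with $5\varepsilon$.

(i) Put $x=\sigma\log(1/\varepsilon)$ and $\Lambda^2=x^2+(2/a)\log N$, so that $\Lambda\to\infty$.

Fix $t>1$ and let $n=\lceil2^{t\Lambda}\rceil$. Choose $b<a$ and $\eta>0$ with $b(1-\eta^2)t^2>a$, and take $m=\max(m_{\varepsilon/4},\lceil n^\eta\rceil)$. By (3.1),
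$$L^2-\log^2(KLm)\ge(1-\eta^2)t^2\Lambda^2-x^2-o(\Lambda^2).$$
So (2.2) eventually holds, and $n^*\le n$.

Now fix $0<t<1$ and let $n=\lfloor2^{t\Lambda}\rfloor$. If $x\ge\sqrt t\,\Lambda$, the first alternative of Theorem 4.1(iv) applies for large $\Lambda$. Otherwise $\log N\asymp\Lambda^2$ and $L^2-x^2\le t^2(2/a)\log N$. The second alternative then applies, with $a<b<a/t^2$. In both cases $n^*>n$.

(ii) Combine Theorem 3.1(ii) with Theorem 4.1(i) and (ii).

(iii) Suppose that $\log N=O(\log(1/\varepsilon))$. Take $m=m_{\varepsilon/4}$, $\eta=1/2$ and $n=\lceil C\varepsilon^{-2}\log(1/\varepsilon)\rceil$. The right side of (2.2) is at least $\frac b2L\log(n/(KLm))$. For large $C$, this eventually exceeds $\log N$.

Conversely, suppose that $\log N/\log(1/\varepsilon)\to\infty$ along a subsequence. For any fixed $C$, take $n=\lceil C\varepsilon^{-2}\log N\rceil$. Then $y=(\log N)/L\to\infty$. The right side of the condition in Theorem 4.1(iii) is $O(L\log y)=o(\log N)$, so eventually $n^*>n$. ∎

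We turn to totally bounded families. In the following two definitions, the supremum is over admissible sequences with $P\in\mathcal P$. A rate $\psi_n$ is *attainable* for $\mathcal P$ if, for some estimates and some $C$,
$$\sup\Pr(\|\hat P_n-P\|>C\psi_n)\to0.$$
It is a *lower rate* for $\mathcal P$ if, for some $c>0$, all large $n$ and every estimate,
$$\sup\Pr(\|\hat P_n-P\|>c\psi_n)>1/4.$$

**Theorem 5.2.** *Let $\gamma,\Gamma>0$, and consider the dominated families with $\log N(\delta)\le H(\delta)$ for $0<\delta\le1$.*

*(i) Under (S), with $H(\delta)=\delta^{-\gamma}$, the rate $n^{-\min\{1/(2+\gamma),\,\kappa/\gamma\}}$ is attainable for all these families and is a lower rate for one of them.*

*(ii) Under (P), with $H(\delta)=\delta^{-\gamma}$, the same is true of $(\log n)^{-2/\gamma}$.*

*(iii) Under (P), with $H(\delta)=\Gamma\log^2(1/\delta)$, put $s^*=(\sigma^2+2\Gamma/a)^{-1/2}$. The rate $n^{-s}$ is attainable for all these families if $0<s<s^*$, and is a lower rate for one of them if $s>s^*$.*

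**Proof.** Let $\psi_n$ be the rate in question. For attainability, apply Theorem 3.1 to the centers of a $\delta$-cover, with $\delta=\varepsilon=C\psi_n$, $N=\lceil2^{H(\delta)}\rceil$ and $C$ large. In (i), its hypothesis is immediate. In (ii), take $m=\lceil\sqrt n\rceil$. In (iii), take $m=m_\varepsilon=n^{\sigma s+o(1)}$, and note that $\Gamma s^2<\frac b2(1-\sigma^2s^2)$ for some $b<a$.

For the lower rates, put $\varepsilon_i=c\psi_{2^i}$ and $N_i=\lfloor2^{H(\varepsilon_i)-i}\rfloor$, so that $\log N_i\sim H(\varepsilon_i)$. If $c$ is small, the triples $(2^i,\varepsilon_i,N_i)$ are hard for all $i\ge i_0$, where $i_0\ge2$ is large. In (i), this follows from Theorem 4.1(i) or (ii), according to which exponent is the smaller. In (ii) and (iii), it follows from Theorem 4.1(iv). For (iii), choose $b>a$ with $\Gamma s^2>\frac b2(1-\sigma^2s^2)_+$.

Let $\mathcal P$ consist of $P_0$ and all these hard families. By (4.4), those with $\varepsilon_i\le\delta$ lie in the ball of radius $\delta$ about $P_0$. Hence
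$$N(\delta)\le1+\sum_{i\ge i_0:\ \varepsilon_i>\delta}N_i\le2^{H(\delta)}.$$
Given $n$, use the family with $i=\lceil\log n\rceil$, for which $\varepsilon_i\asymp\psi_n$. ∎

Finally, consider the minimum distance estimate of Yatracos (1985) and Roussas (1996). It selects a candidate $Q$ minimizing $\max_{i<j}|\mu_n(A_{ij})-Q(A_{ij})|$, where $\mu_n$ is the empirical measure. It cannot take the place of the estimate of Section 3.

**Counterexample.** Assume (S), and let $1/n\le\varepsilon\le1/2$. Use Lemma 4.2(ii) with $\lambda_0=1/n$ and $M'=M$, and put $Y_t=1_{\{C_t>0\}}$. Then $\pi=EY_t\le1/(4n)$. The probability $p$ that $\sum_{t=1}^nY_t\ge2\varepsilon n$ lies between $\lambda(\lceil2\varepsilon n\rceil)/2$ and $1/4$. Set $N=\lfloor1/p\rfloor$, so that
$$\ln N\le C[(\varepsilon n)^\kappa+\ln n].$$

Observe $N$ independent copies of $(Y_t)$. This sequence is stationary and admissible; call its marginal $Q_0$. Let $Q_j$ be obtained from $Q_0$ by changing the success probability of coordinate $j$ to $\varepsilon$. Then $\|Q_j-Q_0\|\ge\varepsilon$. Write $B_j=\{x;\ x_j=1\}$. Up to complements, the sets entering the criterion for $\{Q_0,\dots,Q_N\}$ are the $B_j$ and sets of the form $B_i\setminus B_j$.

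With probability $Np(1-p)^{N-1}\ge1/e$, exactly one coordinate $j$ has $f:=\mu_n(B_j)\ge2\varepsilon$. All the others then have frequency at most $f-1/n$. On this event, the criterion at $Q_0$ is at least $f-\pi$, while at $Q_j$ it is at most
$$\max\{f-\varepsilon(1-\pi),\ \varepsilon,\ f-1/n\}<f-\pi.$$
So the minimum distance estimate errs by at least $\varepsilon$ with probability at least $1/e$.

For example, take $\kappa=1/2$ and $\varepsilon=n^{-1/5}$, so that $\ln N=O(n^{2/5})$. The minimum distance estimate errs by at least $n^{-1/5}$ with probability at least $1/e$. By Theorem 3.1(ii), the estimate of Section 3 has error $O(n^{-3/10})$, with probability tending to one, on every family of this size.
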